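# Large-Scale System Realization with Sparse Models of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control of a large network requires a state-space model that is both small and sparse. The Ho-Kalman algorithm, with an exact or a randomized singular value decomposition (SVD), returns a model that is small but dense. We show that for networks in at most three spatial dimensions, sparsity requires no additional states. Suppose the Markov parameters couple only nearby channels. Then for every $n$ there is a stable model with at most $n$ states, each coupled only to nearby states and channels, whose Hankel-norm error is within $\varepsilon$ of the optimum over all models of order $n$. The coupling radius is independent of the size of the network, and the model is computed in time linear in that size. No spatial invariance or singular value gap is assumed. When a gap is present, the Ho-Kalman model itself can be computed in sparse coordinates. In four dimensions both statements are false. The main tool is an extension of Lin's theorem on almost commuting matrices from two matrices to four real symmetric ones.

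## 1 Introduction

System identification turns input/output data into a model on which a controller can be designed. We consider the partially observed system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t, \tag{1}$$

with $n$ states, $m$ inputs and $p$ outputs. The usual pipeline estimates the Markov parameters and passes them to the Ho-Kalman algorithm [1], whose robustness to estimation error was established by Oymak and Ozay [2].

Motivated by cyber-physical systems, Wang and Anderson [3] asked whether realization can be made scalable without giving up this robustness. They replaced the SVD with a randomized SVD [4]. Minster et al. [5] also exploit the Hankel structure. In a network, however, $n$, $m$ and $p$ grow together, and both methods then take at least cubic time. Their output couples every state to every other, so it is unsuitable for localized controller synthesis [6].

Several lines of work address network structure. Sparse Markov parameters can be learned from logarithmically many samples [7], but the subsequent realization is dense. Subspace methods exist for prescribed interconnections [8]. Structured model reduction uses block-diagonal Gramians, and its error bounds require structured Lyapunov inequalities that need not be feasible [9]. For a given spatially decaying realization, solutions of Lyapunov and Riccati equations inherit the decay [10]. To our knowledge, none of this work shows that a sparse model can match the best unconstrained model of the same order.

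The difficulty is the choice of basis. The projector onto the dominant singular subspace may be nearly sparse although the singular vectors are not. In solid-state physics, a localized basis for such a subspace is called a Wannier basis. Such bases exist in one dimension [11], and for periodic, time-reversal symmetric systems in up to three dimensions [12]. Hastings and Loring [13] related the non-periodic problem to almost commuting matrices. We follow that connection.

The main contribution of this work is a sparse version of optimal Hankel-norm approximation [14, 15], valid for arbitrary heterogeneous networks in dimension $d\le3$ and computable in linear time. It yields an identification method that uses logarithmically many trajectories and returns a stable sparse model with no more states than the true system. We also show that the restriction $d\le 3$ cannot be removed.

## 2 Preliminaries and Problem Formulation

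Matrices are real unless stated otherwise. We write $\|\cdot\|$ for the spectral norm, $[F,K]=FK-KF$, and $|K|=(K^2)^{1/2}$ for symmetric $K$. A *symmetric involution* satisfies $\Gamma=\Gamma^\top=\Gamma^{-1}$. All constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute. We count flops in exact arithmetic and charge $O(k^3)$ for an SVD or symmetric eigendecomposition of order $k$.

### 2.1 Networks

Every input and output channel has a position in the torus $(\mathbb R/\ell\mathbb Z)^d$, with distance measured in the maximum norm. Taking $\ell$ large covers every finite network in $\mathbb R^d$. Each unit cube contains at most $q$ channels, and the data are stored by position.

A matrix whose rows and columns have positions has *radius* $R$ if its entries vanish between positions more than $R$ apart. A model has radius $R$ if its states can be given positions for which all its matrices have radius $R$. Rows and columns of block Hankel matrices inherit the positions of their channels.

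We assume that the Markov parameters $G_0,\dots,G_T$, where $T\ge2$, have radius $r\ge1$. If (1) has radius one, then $G_0=D$ and $G_t=CA^{t-1}B$ satisfy this with $r=T+1$.

### 2.2 System realization

Let $\hat H$ be a block Hankel matrix of estimated Markov parameters. Deleting its last block column gives $\hat H^-$, and deleting its first gives $\hat H^+$. If $U\Sigma V^\top$ is the rank-$n$ truncated SVD of $\hat H^-$, the Ho-Kalman model is

$$\hat A=\Sigma^{-1/2}U^\top\hat H^+V\Sigma^{-1/2},\qquad \hat B=\Sigma^{1/2}V^\top E,\qquad \hat C=E^\top U\Sigma^{1/2}. \tag{2}$$

Here $E$ is the first block column of an identity matrix of the appropriate size.

For a stable system $\mathcal G$, let $\sigma_k(\mathcal G)$ be the singular values of the infinite matrix $(G_{i+j+1})_{i,j\ge0}$, and let $\|\mathcal G\|_H=\sigma_1(\mathcal G)$. Every stable model $\tilde{\mathcal G}$ of order $n$ satisfies

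$$\|\mathcal G-\tilde{\mathcal G}\|_{\mathcal H_\infty}\ge\|\mathcal G-\tilde{\mathcal G}\|_H\ge\sigma_{n+1}(\mathcal G). \tag{3}$$

The last bound is attained [14, 15], in general by a dense model. Storing the last $T$ inputs gives a sparse model, but it has $mT$ states however small $n$ is. This leads to our question:

- *Can a realization be sparse, and computable in linear time, with the same order and accuracy as the best dense one?*

**Theorem 1 (informal).** *For $d\le3$, the Hankel-norm bound in (3) is attained to within any $\varepsilon$ by a model whose radius does not depend on the size of the network. The cost is linear in $m+p$. For $d=4$, the radius may have to be proportional to the diameter of the network.*

## 3 A Localized Range Finder

A randomized range finder multiplies a matrix by a dense random test matrix and orthonormalizes the result. We need a test matrix that is sparse, gives a well-conditioned product, and has exactly $n$ columns. We build it from small dense problems.

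### 3.1 Almost commuting matrices

If $K$ almost commutes with the position coordinates, $\operatorname{sign}(K)$ need not, because the sign function jumps at zero. The next theorem provides a substitute.

**Theorem 2.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $K,X_1,X_2,X_3$ be real symmetric matrices of any order, with norms at most one and pairwise commutators of norm at most $\eta$. Then there is a real symmetric involution $\Gamma$ with*

$$\|\Gamma K-|K|\|\le\varepsilon,\qquad \|[\Gamma,X_i]\|\le\varepsilon\quad(i=1,2,3). \tag{4}$$

*For fixed $\varepsilon$, it can be computed in cubic time.*

*Proof.* See Appendix A.1.

**Remark 1.** Theorem 2 implies that four almost commuting real symmetric matrices are close to four commuting ones, uniformly in their order. Apply it to a shift of one matrix, and compress all four to the two eigenspaces of $\Gamma$. Repeat for each matrix and each shift in a finite grid, choosing the tolerances from last to first. All four matrices are then nearly scalar on every block.

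For two Hermitian matrices this is Lin's theorem [16], and the real case is due to Loring and Sørensen [17]. It fails for three complex Hermitian matrices [18]. We know of no earlier proof for three or four real ones. Our proof makes the hole-cutting argument of Friis and Rørdam [19] recursive, using Clifford modules [20] and the doubling behind Loring's spectral localizer [21].

### 3.2 Sweeping over tiles

Fix a length $R$ such that $\ell/R$ is an even integer at least four, and use $R$ as the unit of length. Tile the torus by cubes of side two. Shifting by the vectors in $\{0,1\}^d$ gives $2^d$ tilings.

For tiling $j$, let $\mathcal E_j$ delete the entries between different tiles. Let $\chi_j$ be a $4$-Lipschitz function with values in $[0,1]$, equal to one within distance $1/2$ of a tile centre and to zero beyond distance $3/4$. Functions act as diagonal matrices, and $\max_j\chi_j=1$.

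Let $\mathtt{SIGN}_j(K)$ apply Theorem 2 to each block of $\mathcal E_j(K)$, after division by a fixed bound on its norm. The $X_i$ are the coordinates relative to the tile centre, with $X_i=0$ for $i>d$. The tolerances are absolute constants.

> **Algorithm 1: Sweeps**
>
> $\mathtt{GAP}(K_0)$: for $j=1,\dots,2^d$, set $\Gamma_j=\mathtt{SIGN}_j(K_{j-1})$ and $K_j=K_{j-1}+\chi_j\Gamma_j\chi_j$. Return $\Psi=\sum_j\chi_j\Gamma_j\chi_j$.
>
> $\mathtt{TEST}(P_0)$: for $j=1,\dots,2^d$, set $Q_j=\frac12\big(I+\mathtt{SIGN}_j(2\chi_jP_{j-1}\chi_j-I)\big)$ and $P_j=P_{j-1}-Q_j$. Return the matrix $\Omega$ that lists an orthonormal basis for the range of every block of every $Q_j$. Each column is placed at the centre of its tile.

In both lemmas below, $d\le3$.

**Lemma 3 (Opening a gap).** *Let $M$ be symmetric of radius $r$, with $\|M\|\le2$, and let $0<\mu\le1$. There is a symmetric $\Psi$ of radius $O(r/\mu)$, with $\|\Psi\|\le8$, such that $M+\mu\Psi$ has no eigenvalue in $(-\mu/2,\mu/2)$.*

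**Lemma 4 (Sparse test matrix).** *There is an absolute $\eta_0>0$ with the following property. Let $P$ be an orthogonal projector within $\eta_0$ of a symmetric $P_0$ of radius $r$. Then $\Omega=\mathtt{TEST}(P_0)$ has radius $O(r)$ and exactly $\operatorname{rank}P$ columns. Moreover, $\|\Omega\|\le2$ and $\Omega^\top P\Omega\succeq I/2$.*

*Proof.* See Appendix A.2.

The cost of either construction is the order of the matrix times a polynomial in the output radius and the number of indices per unit cube.

## 4 Main Results

We begin with the setting of [2, 3], where the noise is below the smallest singular value of the system.

> **Algorithm 2: Localized Ho-Kalman**
>
> 1. Form $M_\alpha=V\Sigma^\alpha V^\top$ for $\alpha\in\{0,\pm\frac12,-\frac32\}$ as functions of $(\hat H^-)^\top\hat H^-$. Set $P=M_0$.
> 2. Compute $\Omega$ by Lemma 4, and set $W=P\Omega(\Omega^\top P\Omega)^{-1/2}$.
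> 3. Return $\tilde A=W^\top M_{-3/2}(\hat H^-)^\top\hat H^+M_{-1/2}W$, $\ \tilde B=W^\top M_{1/2}E$ and $\tilde C=E^\top\hat H^-M_{-1/2}W$.
>
> All matrix functions are evaluated by polynomial approximation, so $V$ is never formed.

**Theorem 5.** *Let $d\le3$, let $\hat H$ have radius $r$ and $\|\hat H\|\le1$, and let $0<\delta<1/2$. Suppose we are given $\theta>0$ with $\sigma_{n+1}(\hat H^-)\le\theta$ and $\sigma_n(\hat H^-)\ge2\theta$. Algorithm 2 returns a model with exactly $n$ states and radius $r\,\mathrm{poly}(1/\theta,\log(1/\delta))$ such that, for some orthogonal $S$,*

$$\max\big\{\|\tilde A-S^\top\hat AS\|,\ \|\tilde B-S^\top\hat B\|,\ \|\tilde C-\hat CS\|\big\}\le\delta .$$

*It uses $(m+p)\,\mathrm{poly}(q,r,T,1/\theta,\log(1/\delta))$ flops.*

*Proof.* See Appendix A.3.

The gap hypothesis holds if the true matrix $H^-$ has rank $n$ and $\|H^--\hat H^-\|\le\theta\le\sigma_n(H^-)/3$. The robustness bounds of [2] are stated up to an orthogonal change of basis. They therefore transfer to the sparse model, with an added error of $\delta$ in the spectral norm.

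The spectrum of a large network often has no gap. Our main theorem does not need one.

**Theorem 6 (Sparse optimal approximation).** *Let $d\le3$. Let $\mathcal G(z)=\sum_{t=0}^TG_tz^{-t}$ have Markov parameters of radius $r$, with $\|\mathcal G\|_H\le1$. Given $\gamma\in[0,1]$ and $\varepsilon\in(0,1)$, let $n$ be the number of Hankel singular values greater than $\gamma$. In $(m+p)\,\mathrm{poly}(q,r,T/\varepsilon)$ flops one can compute a stable model $\tilde{\mathcal G}$ with at most $n$ states and radius $r\,\mathrm{poly}(T/\varepsilon)$ such that*

$$\|\mathcal G-\tilde{\mathcal G}\|_H\le\gamma+\varepsilon. \tag{5}$$

*Its matrices $\tilde A,\tilde B,\tilde C$, and $(zI-\tilde A)^{-1}$ for $|z|\ge1$, have norm at most $\mathrm{poly}(T/\varepsilon)$. A second model with the same order, radius, norm and cost bounds satisfies*

$$\|\mathcal G-\tilde{\mathcal G}\|_{\mathcal H_\infty}\le(8+3\log T)(\gamma+\varepsilon). \tag{6}$$

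*Proof.* See Appendix A.4.

With $\gamma=\sigma_{n+1}(\mathcal G)$, the bound (5) matches (3) up to $\varepsilon$. If the order is prescribed instead of $\gamma$, try a grid of levels with spacing $\varepsilon$ and keep the lowest one that produces at most $n$ states. This adds $\varepsilon$ to the error.

**Corollary 7 (End-to-end identification).** *Let $d\le3$, and let (1) have radius one and $x_0=0$. Assume $\|B\|,\|C\|,\|D\|\le1$ and $\|A^t\|\le\tau e^{-t/\tau}$ for a known $\tau\ge1$. Let all inputs and noises be independent standard Gaussians. For $\varepsilon,\delta\in(0,1)$, take*

$$N=\mathrm{poly}(q,\tau/\varepsilon)\,\log\frac{m+p}{\delta}$$

*trajectories of length $\mathrm{poly}(\tau/\varepsilon)$. In $(m+p)N\,\mathrm{poly}(q,\tau/\varepsilon)$ flops one can compute a model that, with probability at least $1-\delta$, is stable, has at most $n$ states, has radius $\mathrm{poly}(\tau/\varepsilon)$, and has $\mathcal H_\infty$ error at most $\varepsilon$.*

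*Proof.* See Appendix B.

The order $n$ need not be known, and no controllability or observability condition is imposed.

Finally, the bound on the dimension is sharp, even for spatially invariant systems.

**Theorem 8.** *For every $\varepsilon\in(0,1/4]$ there is $r$ such that the following holds for all large even $\ell$. On the grid $(\mathbb Z/\ell\mathbb Z)^4$, with eight inputs and eight outputs per site, there is a system $\mathcal G(z)=G_1z^{-1}$ with $G_1$ of radius $r$ such that*

$$\|\mathcal G\|_H\le1,\qquad\sigma_{n+1}(\mathcal G)\le\varepsilon\quad\text{for }n=4\ell^4 .$$

*Every stable model with at most $n$ states and radius at most $\ell/2048$ has Hankel-norm error greater than $1/2$.*

*Proof.* See Appendix A.5.

The competing model may be spatially varying and arbitrarily ill-conditioned.

## 5 Conclusion

In up to three dimensions, sparse models approach the optimal Hankel-norm error of dense models of the same order, and they can be computed in linear time. In four dimensions a topological obstruction prevents this.

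The absolute constants come from a compactness argument and have not been estimated, so we make no claim about practical running times. The returned model generally has a larger radius than the physical system, and its states are not the physical states. Explicit constants in Theorem 2 would be the first step towards an implementation.

## References

1. B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 1966.
2. S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. *ACC*, 2019.
3. H. Wang and J. Anderson. Large-scale system identification using a randomized SVD. arXiv, 2021.
4. N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
5. R. Minster, A. Saibaba, J. Kar and A. Chakrabortty. Efficient algorithms for eigensystem realization using randomized SVD. arXiv:2003.11872.
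6. J. Anderson, J. Doyle, S. Low and N. Matni. System level synthesis. *Annu. Rev. Control*, 2019.
7. S. Fattahi. Learning partially observed linear dynamical systems from logarithmic number of samples. *L4DC*, 2021.
8. A. Haber and M. Verhaegen. Subspace identification of large-scale interconnected systems. *IEEE TAC*, 2014.
9. H. Sandberg and R. Murray. Model reduction of interconnected linear systems. *Optim. Control Appl. Methods*, 2009.
10. N. Motee and A. Jadbabaie. Optimal control of spatially distributed systems. *IEEE TAC*, 2008.
11. A. Nenciu and G. Nenciu. The existence of generalised Wannier functions for one-dimensional systems. *Commun. Math. Phys.*, 1998.
12. G. Panati. Triviality of Bloch and Bloch-Dirac bundles. *Ann. Henri Poincaré*, 2007.
13. M. Hastings and T. Loring. Almost commuting matrices, localized Wannier functions, and the quantum Hall effect. *J. Math. Phys.*, 2010.
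14. V. Adamyan, D. Arov and M. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur-Takagi problem. *Mat. Sb.*, 1971.
15. K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 1984.
16. H. Lin. Almost commuting selfadjoint matrices and applications. *Fields Inst. Commun.*, 1997.
17. T. Loring and A. Sørensen. Almost commuting self-adjoint matrices: the real and self-dual cases. *Rev. Math. Phys.*, 2016.
18. K. Davidson. Almost commuting Hermitian matrices. *Math. Scand.*, 1985.
19. P. Friis and M. Rørdam. Almost commuting self-adjoint matrices: a short proof of Huaxin Lin's theorem. *J. Reine Angew. Math.*, 1996.
20. M. Atiyah, R. Bott and A. Shapiro. Clifford modules. *Topology*, 1964.
21. T. Loring. K-theory and pseudospectra for topological insulators. *Ann. Phys.*, 2015.
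22. X.-L. Qi, T. Hughes and S.-C. Zhang. Topological field theory of time-reversal invariant insulators. *Phys. Rev. B*, 2008.

## Appendix A: Proofs

We use the following principle, as in [19]. Bounded sequences of complex matrices, modulo sequences tending to zero in norm, form a $C^*$-algebra. For a sequence of problems whose tolerances tend to zero, approximate relations become exact in this algebra. Continuous functional calculus acts term by term, and commuting symmetric elements may be treated as real functions on their joint spectrum.

We say that a relation holds *in the limit* if it holds in this algebra for every such sequence. It then holds to any prescribed accuracy once the tolerances are small enough, uniformly in the order of the matrices. Otherwise the counterexamples would form a sequence violating it.

### A.1 Proof of Theorem 2

Let $J_1,\dots,J_s$ be anticommuting matrices that are orthogonal and skew-symmetric. Call a matrix *even* if it commutes with every $J_i$, and *odd* if it anticommutes with every $J_i$. For $s=0$ both conditions are empty.

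Fix $c\ge1$ and meshes $h_{k+1},\dots,h_3>0$. An *$(s,k)$-instance with tolerance $\eta$* consists of an odd symmetric $K$ and even symmetric $X_1,X_2,X_3$. Their norms are at most $c$, their commutators have norm at most $\eta$, and

$$\sin^2(\pi X_i/h_i)\preceq cK^2+\eta I\qquad(i>k). \tag{7}$$

Thus only the first $k$ coordinates can vary continuously where $K$ vanishes.

For $k\ge1$, the *double* of an instance, with mesh $h_k=h$, is given by

$$K^\sharp=\begin{bmatrix}\sin(\pi X_k/h)&K\\K&-\sin(\pi X_k/h)\end{bmatrix},\qquad X_i^\sharp=\begin{bmatrix}X_i&0\\0&X_i\end{bmatrix},$$

$$J_i^\sharp=\begin{bmatrix}0&J_i\\J_i&0\end{bmatrix}\quad(i\le s),\qquad J_{s+1}^\sharp=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$

In the limit, $(K^\sharp)^2=\operatorname{diag}(\varrho^2,\varrho^2)$, where $\varrho=(K^2+\sin^2(\pi X_k/h))^{1/2}$. So the double is an $(s+1,k-1)$-instance with constant $c+1$, and its tolerance tends to zero with $\eta$.

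Call an instance *admissible* if $s+k\le2$, or if it arises from a $(0,3)$-instance by $s$ doublings. Theorem 2 is the case $(s,k)=(0,3)$ of the next lemma.

**Lemma 9.** *Fix $s,k,c$, the meshes and $\varepsilon$. Every admissible instance with small enough tolerance has an odd symmetric involution $\Gamma$ satisfying (4).*

*Proof.* We use induction on $k$. Steps 1–3 treat $k=0$.

**Step 1: separating the grid points.** Let $a=1/(2\sqrt c)$. In the limit, (7) shows that wherever $|K|\le a$, each $X_i$ is within $h_i/6$ of $h_i\mathbb Z$.

Choose continuous functions $y_i$ that take a constant integer value on each of these intervals. Choose the integers so that $\sum_iy_i(x_i)$ determines all three intervals when $|x_i|\le c$. Put $Y=\sum_iy_i(X_i)$, and let $\Pi_j$ be its spectral projector for $[j-\frac12,j+\frac12)$. These projectors are even, and boundedly many are nonzero.

Let $e_j$ be continuous, supported in $(j-\frac12,j+\frac12)$, with $e_j(j)=1$. Let $v$ be a continuous function of $K$ that vanishes for $|K|\ge a$. In the limit $v=\sum_je_j(Y)v$, and therefore

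$$\Pi_jv=e_j(Y)v=v\Pi_j,\qquad vY=v\sum_jj\Pi_j. \tag{8}$$

Let $\Theta$ be $\pi K/a$ with its eigenvalues clipped to $[-\pi,\pi]$, and put $U=e^{\mathrm i\Theta}$. Applying (8) to $v=U+I$ gives $\sum_j\Pi_jU\Pi_j=U$ in the limit. For small $\eta$ this sum is therefore invertible. Let $U'$ be its unitary polar factor, so that $U'=U$ in the limit.

The matrix $U'$ is complex symmetric, commutes with each $\Pi_j$, and satisfies $J_iU'=\overline{U'}J_i$. These properties hold exactly. Hence $\operatorname{Re}U'$ and $\operatorname{Im}U'$ are commuting symmetric matrices, the first even and the second odd. The real spaces

$$\mathcal V_j=\ker(\operatorname{Re}U'-I)\cap\operatorname{Range}\Pi_j$$

are invariant under every $J_i$.

**Step 2: each $\mathcal V_j$ carries an odd symmetric involution.** Suppose first that $s\le2$, and take a unit vector $v\in\mathcal V_j$. The $2^s$ vectors $J_{i_1}\cdots J_{i_l}v$ with $i_1<\dots<i_l$ are orthonormal, because products of one or two distinct $J_i$ are skew-symmetric. Multiplication by $(-1)^l$ is an odd symmetric involution on their span. Repeat on the orthogonal complement, which is also invariant.

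For $s=3$, the product $\omega=J_1J_2J_3$ is a symmetric involution. The same construction works for any $v$ with $v^\top\omega v=0$, and it removes a subspace on which $\omega$ has trace zero. So it suffices to show that $\operatorname{tr}(\omega|_{\mathcal V_j})=0$.

Since $\omega$ anticommutes with $\operatorname{Im}U'$ and commutes with $\operatorname{Re}U'$ and $\Pi_j$,

$$\operatorname{tr}(\omega|_{\mathcal V_j})=\tfrac12\operatorname{tr}\big(\omega\Pi_j(I+\operatorname{Re}U')\big). \tag{9}$$

By admissibility, our instance is the triple double of a $(0,3)$-instance with matrix $K_*$. Replace $K_*$ by $K_*+tI$ for $0\le t\le c+2$, and double three times. The tolerances remain uniformly small, (7) persists, and the $\Pi_j$ do not change. So for small $\eta$, Step 1 defines $U'$ continuously in $t$.

The left side of (9) is an integer and the right side is continuous, so both are constant in $t$. At $t=c+2$ the triple double has no eigenvalue in $[-a,a]$. There $U'=-I$, and (9) vanishes.

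**Step 3: the case $k=0$.** Define $\Gamma_0$ to be the involution of Step 2 on each $\mathcal V_j$, zero on $\ker(\operatorname{Re}U'+I)$, and $\operatorname{sign}(\operatorname{Im}U')$ on the remaining subspace. Then

$$\Phi=\tfrac12\Gamma_0(I+\operatorname{Re}U')$$

is odd and symmetric, and it commutes with the $\Pi_j$.

Put $\beta=\cos^2(\Theta/2)$. The function $g(e^{\mathrm i\vartheta})=(a\vartheta/\pi)\cos^2(\vartheta/2)$, for $|\vartheta|\le\pi$, is continuous on the circle. It satisfies $g(U)=\beta K$ and $\Gamma_0g(U')=|g(U')|$. In the limit, therefore,

$$\Phi=\Gamma_0\beta,\qquad\Phi^2=\beta^2,\qquad\Phi K=\beta|K|.$$

We check that $\Phi$ commutes with $K$ and the $X_i$ in the limit, using the fact that two symmetric elements commute if their product is symmetric.

- The product $\Phi K$ is symmetric by the last identity.
- The product $\Phi Y=\Phi\sum_jj\Pi_j$ is symmetric by (8).
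- Let $v$ be a real continuous function of $(K,X_1,X_2,X_3)$ that vanishes where $K=0$. Then $\Phi v=\lim_{t\downarrow0}\beta|K|K(K^2+t)^{-1}v$ is symmetric.

Where $K=0$, each $X_i$ lies on its grid and is determined by $Y$. So $X_i$ is a function of $Y$ plus such a $v$, and it commutes with $\Phi$.

Finally, $(K+\Phi)^2=(|K|+\beta)^2$ is invertible in the limit. For small $\eta$, the matrix $\Gamma=\operatorname{sign}(K+\Phi)$ is thus an odd symmetric involution. In the limit it equals $(K+\Phi)(|K|+\beta)^{-1}$, so it commutes with the $X_i$ and satisfies $\Gamma K=|K|$.

**Step 4: the induction.** Let $k\ge1$ and $h=\varepsilon/8$. The double with mesh $h$ is admissible, so the induction hypothesis provides an involution $\Gamma^\sharp$ of any desired accuracy $\varepsilon_1$. Since $\Gamma^\sharp$ is an odd symmetric involution,

$$\Gamma^\sharp=\begin{bmatrix}W_1&W_2\\W_2&-W_1\end{bmatrix},\qquad W_1^2+W_2^2=I,\qquad[W_1,W_2]=0,$$

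where $W_1$ is even and symmetric, and $W_2$ is odd and symmetric.

In the limit $\eta,\varepsilon_1\to0$, we have $K^\sharp=\Gamma^\sharp|K^\sharp|=|K^\sharp|\Gamma^\sharp$. So $W_1$ and $W_2$ commute with $\varrho$ and with the $X_i$, and

$$\sin(\pi X_k/h)=W_1\varrho,\qquad K=W_2\varrho. \tag{10}$$

All these elements therefore commute.

Let $f$ be the continuous function that equals $2jh$ on $[2jh,(2j+1)h]$ for each integer $j$ and is linear in between. Put $f_-(x)=f(x-h)+h$. Both $f(x)-x$ and $f_-(x)-x$ lie in $[-h,0]$. Define

$$K'=K+hW_2,\qquad X_k'=\operatorname{sym}\Big(\tfrac{I+W_1}2f(X_k)+\tfrac{I-W_1}2f_-(X_k)\Big),$$

where $\operatorname{sym}$ denotes the symmetric part. Then $K'$ is odd, $X_k'$ is even, $\|K'-K\|\le h$ and $\|X_k'-X_k\|\le2h$.

In the limit, (10) gives $|K'|=|K|+h|W_2|$. It also shows that $f(X_k)\in h\mathbb Z$ where $W_1>0$, and that $f_-(X_k)\in h\mathbb Z$ where $W_1<0$. Hence

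$$\operatorname{dist}(X_k',h\mathbb Z)\le\tfrac h2(1-|W_1|)\le\tfrac h2|W_2|\le\tfrac12|K'|,$$

the first inequality being trivial where $W_1=0$.

So replacing $(K,X_k)$ by $(K',X_k')$ gives an $(s,k-1)$-instance. Its constant depends only on $c$ and $h$, and its tolerance tends to zero with $\eta$ and $\varepsilon_1$. It is admissible because $s+k-1\le2$.

Apply the induction hypothesis to it with accuracy $\varepsilon/4$. This fixes the tolerance it must have. We then choose $\varepsilon_1$, and after that $\eta$, small enough to meet this tolerance and to ensure $\||K'|-|K|\|\le2h$. The resulting $\Gamma$ satisfies

$$\|[\Gamma,X_i]\|\le\varepsilon/4+4h<\varepsilon,\qquad\|\Gamma K-|K|\|\le\varepsilon/4+3h<\varepsilon .\qquad\square$$

The construction uses boundedly many dense factorizations, on matrices of at most eight times the original order. The homotopy in Step 2 is needed only for the proof. This gives the cost in Theorem 2.

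### A.2 Proof of Lemmas 3 and 4

Take $R$ to be a large constant times $r/\mu$ for Lemma 3, and a large constant times $r$ for Lemma 4. If $\ell<4R$, the claimed radius imposes no constraint and a dense eigendecomposition suffices. Otherwise, increase $R$ by a factor of at most two so that $\ell/R$ is an even integer at least four, and rescale so that $R=1$.

We need two standard facts.

**(i)** If $F$ has radius $\rho$ and $f$ is Lipschitz, then $\|[f,F]\|=O(\rho\operatorname{Lip}(f)\|F\|)$. To see this, round $f$ to a constant on cubes of side about $\rho$, and split $F$ into $3^d$ block diagonals. The same argument applies to the coordinates within a tile.

**(ii)** If $F$ is block diagonal over a tiling and $\|[X_i,F]\|\le\eta$ for all $i$, then $F$ is within $O(\eta/\rho)$ of a matrix of radius $\rho$. To see this, average $e^{\mathrm it\cdot X}Fe^{-\mathrm it\cdot X}$ against an even probability density with first absolute moment $O(1/\rho)$ whose Fourier transform is supported in $[-\rho,\rho]^d$.

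By (ii), an accurate call to $\mathtt{SIGN}$ returns a matrix close to one of small radius. By (i), the next call then has small commutators. There are at most eight calls, so we can choose their tolerances from last to first, and finally the constant in $R$, to make all of them as accurate as we wish.

In the limit, all matrices in a sweep lie in the $C^*$-algebra of sequences whose radius tends to zero. The $\chi_j$ are central in this algebra, and $\chi_j\mathcal E_j(F)=\chi_jF$. Polynomial approximation then gives $\chi_j|\mathcal E_j(F)|=\chi_j|F|$ for symmetric $F$.

*Proof of Lemma 3.* Put

$$\Xi=(M^2+\mu^2I)^{1/4},\qquad K=M\Xi^{-2},\qquad\beta=(I-K^2)^{1/4}=\sqrt\mu\,\Xi^{-1}.$$

The matrix $K$ is a $(1/\mu)$-Lipschitz function of $M$. By Jackson's theorem, it is approximated to any fixed accuracy by a polynomial $K_0$ in $M$ of degree $O(1/\mu)$. Let $\Psi=\mathtt{GAP}(K_0)$. Its norm and radius are as claimed.

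In the limit $K_0=K$ and $\chi_j\Gamma_jK_{j-1}=\chi_j|K_{j-1}|$. Thus $\chi_j\Gamma_j$ commutes with $K_{j-1}$, and

$$|K_j|=|K_{j-1}|+\chi_j^2 .$$

It follows that $|K|$ is central in the $C^*$-algebra generated by $K$, the $\chi_j$ and the $\chi_j\Gamma_j$.

In an irreducible representation of this algebra, $|K|$ and the $\chi_j$ are scalars. So each $K_j$ is a nonnegative multiple of an involution. Whenever $\chi_j\ne0$ and $K_{j-1}\ne0$, the added term $\chi_j^2\Gamma_j$ is a positive multiple of $K_{j-1}$. Hence $K$ and $\Psi$ are nonnegative multiples of the same involution, and

$$|K+\beta\Psi\beta|=|K|+\sqrt{1-|K|^2}\,\sum_j\chi_j^2\ge1.$$

For small enough tolerances, $K+\beta\Psi\beta$ therefore has no singular value below $1/2$. The lemma follows because $M+\mu\Psi=\Xi(K+\beta\Psi\beta)\Xi$ and $\Xi\succeq\sqrt\mu\,I$. $\square$

*Proof of Lemma 4.* In the limit $P_0=P$. Suppose that $P_{j-1}$ is a projector. The input to the $j$th call is $2\chi_j^2P_{j-1}-I$, which acts as $-1$ on $I-P_{j-1}$. So $Q_j\preceq P_{j-1}$, and $P_j$ is again a projector.

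In any irreducible representation, some $\chi_j$ equals one. For that $j$ the input is an involution, so $Q_j=P_{j-1}$, and $P_j$ and all later projectors vanish. Thus, in the limit, the $Q_j$ are mutually orthogonal and sum to $P$.

For small enough tolerances this gives $\|\Omega^\top\Omega-I\|\le0.1$ and $\|\Omega\Omega^\top-P\|\le0.1$. Counting eigenvalues above $1/2$ shows that $\Omega$ has $\operatorname{rank}P$ columns. Finally,

$$\Omega^\top P\Omega\succeq(\Omega^\top\Omega)^2-0.1\,\Omega^\top\Omega\succeq I/2.\qquad\square$$

Both proofs use Theorem 2 only at fixed accuracy. This is why its unspecified dependence on $\varepsilon$ does not affect the polynomial bounds below.

### A.3 Proof of Theorem 5

Fix $\kappa\ge2$. Call a real or complex matrix *localized* if its norm is at most $\mathrm{poly}(\kappa)$ and, for every $\delta\in(0,1/2)$, a $\delta$-approximation of radius $r\,\mathrm{poly}(\kappa,\log(1/\delta))$ can be computed in $(m+p)\,\mathrm{poly}(q,r,T,\kappa,\log(1/\delta))$ flops.

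**Lemma 10.** *Boundedly many operations of the following kinds preserve localization.*

1. *Sums, products and adjoints.*
2. *Inverses, and inverse square roots of positive definite matrices, when the result has norm at most $\mathrm{poly}(\kappa)$.*
3. *Integrals $\oint f(z)(zI-F)^{-1}dz$ over a rectangle, when its perimeter and the resolvent on it are at most $\mathrm{poly}(\kappa)$, and $f$ is analytic and at most $\mathrm{poly}(\kappa)$ within distance $1/\mathrm{poly}(\kappa)$ of the contour.*
4. *Passing from a real orthogonal projector $P$ to a suitable real $W$ with $W^\top W=I$ and $WW^\top=P$.*

*Proof.* Radii add under multiplication, which gives (1). For (2), write $F^{-1}=(F^*F)^{-1}F^*$, rescale, and truncate the Neumann or binomial series after $\mathrm{poly}(\kappa)\log(1/\delta)$ terms.

For (3), cut the contour into $\mathrm{poly}(\kappa)$ segments, each short compared with its distance to the singularities. Gaussian quadrature converges geometrically on each segment, and (2) applies at every node.

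For (4), apply Lemma 4 to an $\eta_0$-approximation of $P$, and take $W=P\Omega(\Omega^\top P\Omega)^{-1/2}$. A tile contributes no more columns than it has indices, so the number of indices per unit cube stays polynomial. $\square$

Now take $\kappa=2/\theta$. The spectrum of $(\hat H^-)^\top\hat H^-$ lies in $[0,\theta^2]\cup[4\theta^2,1]$. Integrating $z^{\alpha/2}$ against the resolvent around the second interval shows that $M_\alpha$ is localized. Hence so are $W$ and the three matrices in the last step of Algorithm 2.

The matrix $S=V^\top W$ is orthogonal. Substituting $U=\hat H^-V\Sigma^{-1}$ into (2) shows that those three matrices are exactly $S^\top\hat AS$, $S^\top\hat B$ and $\hat CS$. The algorithm returns real $\delta$-approximations of them. $\square$

### A.4 Proof of Theorem 6

Take $\kappa=T/\varepsilon$. We open a gap in a generalized Gramian, apply Glover's suboptimal formulas [15], and choose a localized basis for the stable part.

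**Step 1: a realization.** Let $Z$ be the block down-shift on $\mathbb R^{mT}$, and let $C_0=[G_1\ \cdots\ G_T]$. Then $(Z,E,C_0,G_0)$ realizes $\mathcal G$. Its controllability Gramian is $I$. Its observability Gramian $M$ has radius $2r$ and eigenvalues $\sigma_k(\mathcal G)^2$.

The substitution $z=(1+s)/(1-s)$ gives, up to a constant feedthrough, the continuous-time realization

$$A=(Z-I)(Z+I)^{-1},\qquad B=\sqrt2(Z+I)^{-1}E,\qquad C=\sqrt2\,C_0(Z+I)^{-1}.$$

These matrices are localized, $\|A\|\le2T$, and

$$A+A^\top=-BB^\top,\qquad A^\top M+MA=-C^\top C.$$

The diagonal matrix $L=\sum_{k\ge0}(Z^k)^\top Z^k$ satisfies $0\preceq L\preceq TI$ and

$$A^\top L+LA=-2(Z+I)^{-\top}(Z+I)^{-1}\preceq-I/2.$$

**Step 2: a Gramian with a gap.** Put

$$\alpha=\frac{\varepsilon^2}{8T},\qquad\mu=\frac{\alpha}{128T},\qquad\gamma_1^2=\gamma^2+2\alpha T,$$

so that $\gamma_1\le\gamma+\varepsilon/2$. Apply Lemma 3 to $M+\alpha L-\gamma_1^2I$, and set

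$$Q=M+\alpha L+\mu\Psi,\qquad\Delta=Q-\gamma_1^2I.$$

Then $\|\Delta^{-1}\|\le2/\mu$. Since $\Delta\preceq M-\gamma^2I$, the matrix $\Delta$ has at most $n$ positive eigenvalues. Since $\|A^\top\Psi+\Psi A\|\le32T$,

$$A^\top Q+QA\preceq-C^\top C-\tfrac\alpha4I. \tag{11}$$

**Step 3: the approximant.** Define

$$F=A-\gamma_1^2\Delta^{-1}BB^\top,\qquad B_F=B+\gamma_1^2\Delta^{-1}B.$$

By (11),

$$\Delta F+F^\top\Delta=A^\top Q+QA-\gamma_1^2BB^\top\preceq-\tfrac\alpha4I.$$

By the inertia theorem, $F$ has as many eigenvalues in the open left half-plane as $\Delta$ has positive eigenvalues, hence at most $n$. The same inequality gives $\|(sI-F)^{-1}\|\le8\|\Delta\|/\alpha$ for imaginary $s$.

Fix an imaginary $s$ and a vector $u$. Let

$$x=(sI-A)^{-1}Bu,\qquad e=x-(sI-F)^{-1}B_Fu,\qquad w=u-B^\top x.$$

Then $se=Ae-\gamma_1^2\Delta^{-1}B(w+B^\top e)$. Expanding $\operatorname{Re}(s\,x^*x)=0$ gives $\|w\|=\|u\|$. Expanding $\operatorname{Re}(s\,e^*\Delta e)=0$ gives

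$$0=e^*(A^\top Q+QA)e+\gamma_1^2\|w\|^2-\gamma_1^2\|w+B^\top e\|^2 .$$

Together with (11), these imply $\|Ce\|\le\gamma_1\|u\|$. So the systems $(A,B,C)$ and $(F,B_F,C)$ differ by at most $\gamma_1$ on the imaginary axis.

**Step 4: the stable part.** The spectral projector $\Pi$ of $F$ for the left half-plane is real, and it is localized by Lemma 10(3). The orthogonal projector onto its range is $P=\Pi(\Pi+\Pi^\top-I)^{-1}$. This is also localized, because

$$(\Pi+\Pi^\top-I)^2=I-(\Pi-\Pi^\top)^2\succeq I.$$

Let $W$ be the localized basis of Lemma 10(4). The stable part of the approximant is

$$(F_1,B_1,C_1)=(W^\top FW,\ W^\top\Pi B_F,\ CW).$$

On the imaginary axis, the resolvent of $F_1$ is a restriction of that of $F$. By the maximum principle it is at most $\mathrm{poly}(\kappa)$ on the closed right half-plane. Return to discrete time with the localized matrices

$$A'=(I+F_1)(I-F_1)^{-1},\qquad B'=\sqrt2(I-F_1)^{-1}B_1,\qquad C'=\sqrt2\,C_1(I-F_1)^{-1}.$$

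Constant and antistable terms do not affect the Hankel operator, whose norm is at most the supremum norm of its symbol. So this model has Hankel-norm error at most $\gamma_1$.

For $|z|\ge1$, the resolvent

$$(zI-A')^{-1}=\tfrac12(I-F_1)\big((I-F_1)(sI-F_1)^{-1}-I\big)$$

is at most $\mathrm{poly}(\kappa)$. Replace $A',B',C'$ by sparse approximations of accuracy $1/\mathrm{poly}(\kappa)$. By a Neumann series, this preserves stability and changes the transfer function by at most $\varepsilon/2$. With $\tilde D=G_0$, this proves (5).

**Step 5: the $\mathcal H_\infty$ bound.** Let $\rho=\exp(-1/T)$, and apply (5) to the Markov parameters $\exp(-2)\rho^{1-t}G_t$. Their Hankel matrix is the original one multiplied on each side by a contraction, so no singular value increases. Multiply the resulting $\tilde A$ by $\rho$ and $\tilde B$ by $\exp(2)$, and keep $\tilde D=G_0$.

The new error has Markov parameters $\exp(2)\rho^{t-1}Y_t$, where the Hankel matrix of $(Y_t)$ has norm at most $\gamma+\varepsilon$. The numbers $a_k=4^{-k}\binom{2k}k$ satisfy $\sum_{i+j=t}a_ia_j=1$, and $a_k^2\le1/(\pi k)$ for $k\ge1$. For $|\zeta|=\rho$, therefore,

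$$\Big\|\sum_{t\ge0}\zeta^tY_{t+1}\Big\|=\Big\|\sum_{i,j}a_i\zeta^i\,Y_{i+j+1}\,a_j\zeta^j\Big\|\le(\gamma+\varepsilon)\sum_ka_k^2\rho^{2k}\le(\gamma+\varepsilon)\Big(1+\frac{\log T}\pi\Big).$$

This proves (6). $\square$

### A.5 Proof of Theorem 8

**The system.** Let $\Lambda_1,\dots,\Lambda_5$ be anticommuting Hermitian involutions on $\mathbb C^4$. For $k\in(\mathbb R/2\pi\mathbb Z)^4$, let $P_+(k)$ be the positive spectral projector of

$$\sum_{j=1}^4\Lambda_j\sin k_j+\Lambda_5\Big(3-\sum_{j=1}^4\cos k_j\Big).$$

This is the lattice Dirac model. The range of $P_+$ is a smooth rank-two bundle whose second Chern character has integral $\pm1$ [22].

Identify $\mathbb C^4$ with $\mathbb R^8$. The convolution operator with symbol $P_+$ becomes a real orthogonal projector $P$ on $\ell^2(\mathbb Z^4;\mathbb R^8)$, with symbol equivalent to $P_+(k)\oplus\overline{P_+(-k)}$. Conjugation preserves the second Chern character, and $k\mapsto-k$ preserves orientation in four dimensions. So the integral for $P$ is $\pm2$.

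Now regard $P$ as $\ell$-periodic. Its Floquet symbol $P(\vartheta)$ has rank $n=4\ell^4$. Its range is the direct image of the previous bundle under the covering $k\mapsto\ell k$, so it has the same Chern integral. In particular, this bundle is nontrivial.

By Fejér summation, choose a real convolution operator $G^\infty$ of finite radius $r$ with $\|G^\infty\|\le1$ and $\|G^\infty-P\|\le\varepsilon$. Let $G_1$ be its periodization, where $\ell\ge1024r$. The singular values of $G_1$ are those of the symbol on a grid, so $\sigma_{n+1}(G_1)\le\varepsilon$.

**The obstruction.** Suppose that a model with at most $n$ states and radius at most $\ell/2048$ has Hankel-norm error at most $1/2$. Then $Y=\tilde C\tilde B-G_1$ has norm at most $1/2$ and radius $\ell/1024$. Lift $\tilde B$, $\tilde C$ and $Y$ to $\ell$-periodic operators of the same radii on the infinite lattice. The lifts satisfy $Y^\infty=C^\infty B^\infty-G^\infty$.

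Tile $\mathbb Z^4$ by cubes of side $\ell/2$. The block diagonal part of $Y^\infty$ has norm at most $\|Y\|$, because each block is a submatrix of $Y$. The remainder has norm at most $2\|Y^\infty\|$, and it acts only on sites within $\ell/1024$ of another tile. These form at most a fraction $1/64$ of all sites.

For any unit vector, some translate of the tiling therefore leaves norm at most $1/8$ on these sites. Hence $\|Y^\infty\|\le\frac12+\frac14\|Y^\infty\|$, and

$$\|C^\infty B^\infty-P\|\le\tfrac23+\varepsilon<1.$$

Consequently $P(\vartheta)C^\infty(\vartheta)$ maps onto the range of $P(\vartheta)$ for every $\vartheta$. It is continuous and has at most $n$ columns, so it trivializes the bundle. This is a contradiction. $\square$

## Appendix B: Markov Parameter Estimation

We prove Corollary 7. Choose $T=\mathrm{poly}(\tau/\varepsilon)$ so that

$$\sum_{t>T}\|G_t\|\le\varepsilon',\qquad\text{where }\ \varepsilon'=\frac{\varepsilon}{4(8+3\log T)}.$$

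Since $\mathbb E[y_tu_0^\top]=G_t$, we estimate each entry between channels at distance at most $T+1$ by averaging over the trajectories. All other entries of $G_0,\dots,G_T$ are zero.

Each averaged term is a product of two Gaussian variables with variance at most $\mathrm{poly}(\tau)$. Each row and column contains at most $b=q(2T+3)^d$ estimated entries. By Bernstein's inequality and a union bound, the stated $N$ makes every entry accurate to $\varepsilon'/(b(T+1))$ with probability at least $1-\delta$.

On this event, the estimated finite impulse response $\hat{\mathcal G}$ satisfies $\|\hat{\mathcal G}-\mathcal G\|_{\mathcal H_\infty}\le2\varepsilon'$. Since $\mathcal G$ has order at most $n$, it follows that $\sigma_{n+1}(\hat{\mathcal G})\le2\varepsilon'$. Also, $\|\hat{\mathcal G}\|_H\le\mathrm{poly}(\tau)$.

After normalizing by this bound, apply (6) with level $2\varepsilon'$ and accuracy $\varepsilon'$, both measured in the original units. The resulting model is stable and has at most $n$ states. Its error is at most

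$$2\varepsilon'+3\varepsilon'(8+3\log T)\le\varepsilon.\qquad\square$$
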